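\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label=\arabic*),leftmargin=*,itemsep=1mm}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\N}{\operatorname{N}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bX}{\bm{X}}
\newcommand{\hmu}{\hat{\mu}_n^{\mathrm{SSIS}}}
\newcommand{\muSIS}{\mu_{\mathrm{SIS}}}
\newcommand{\sigsq}{\sigma^2_{\mathrm{SSIS}}}
\newcommand{\gopt}{g^{\mathrm{opt,s}}}

\title{Stratified Single-Index Importance Sampling:\\
An Elementary Proof under Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

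\begin{document}
\maketitle

\begin{abstract}
Hintz, Hofert, Lemieux and Taniguchi estimate an expectation by applying importance sampling and stratification to one real-valued index, with one draw per stratum. Their main result gives the mean, the asymptotic variance, the normal limit and the optimal proposal density of this estimator. Its proof uses martingale convergence and Lyapunov's central limit theorem. We give a short proof that uses no martingale and no limit theorem for triangular arrays. Once each summand is centered at its conditional mean given the index, the average of the laws of the summands does not depend on the sample size, and the textbook computation for independent and identically distributed variables applies. The proof needs only that the estimator has finite variance, so the moment assumption of order $2+\delta$ is removed. An example shows that finiteness of the variance, which is implicit in the original result, can fail for the optimal density.
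\end{abstract}

\noindent\textbf{Keywords}\\
Stratified sampling, importance sampling, single-index model, central limit theorem, optimal proposal density

\section{Introduction}

Consider the Monte Carlo estimation of $\mu=\E(\Psi(\bX))$, where $\bX$ is a random vector in $\IR^d$ and $\Psi(\bX)$ is integrable. If a real variable $T=T(\bX)$, the index, carries much of the variability of $\Psi(\bX)$, variance reduction can be directed at $T$ alone. Importance sampling (IS) replaces the density $f$ of $T$ by a proposal density $g$; see \citet{km}. Stratified sampling (SS) spreads the draws of $T$ evenly over its range; see \citet{ghs} for the two techniques used together in option pricing.

\citet{hhlt} cut the range of $T$ into $n$ strata that are equally likely under $g$, draw $T$ once in each, and then draw $\bX$ given $T$. They call this stratified single-index importance sampling (SSIS). Write $m(t)$ and $v^2(t)$ for the mean and variance of $\Psi(\bX)$ given $T=t$. Their main result, Proposition~2.3, says that the SSIS estimator is asymptotically normal, that $m$ drops out of its asymptotic variance, and that the best unbiased proposal is proportional to $vf$.

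Their proof centers each summand at the mean of its stratum. These means change with $n$, and two separate arguments are used to control the resulting array. The variance is found by the martingale argument of \citet[Lemma~4.1]{ghs}, along subsequences for which the strata are nested. Normality then follows from Lyapunov's theorem, after the centered moments of order $2+\delta$ have been bounded in each stratum.

We instead center each summand at its conditional mean given $T$. The residual is then one fixed function of $(T,\bX)$, and its laws in the $n$ strata average \emph{exactly} to its law without stratification. Hence, if $\varphi_1,\dots,\varphi_n$ and $\varphi$ are the corresponding characteristic functions,
\[
\sum_{j=1}^n(\varphi_j-1)=n(\varphi-1).
\]
The right-hand side is the expression that occurs in the usual proof of the central limit theorem (CLT) for independent and identically distributed (i.i.d.) variables, and that proof carries over in a few lines. The conditional means are negligible because a square-integrable function is close to a continuous one. This single decomposition gives both the variance and the normal limit, along all integers $n$ and with $\delta=0$.

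Section~\ref{sec:main} states the result and relates the argument to earlier work. Section~\ref{sec:example} shows by an example that the finiteness condition cannot be omitted, and Section~\ref{sec:conclusion} concludes. The complete proof is in the appendix.

\section{Variance, normal limit and optimal calibration of SSIS}\label{sec:main}

\subsection{Notation and definitions}

Fix a version $F_{\bX\mid T}(\cdot\mid t)$ of the conditional distribution of $\bX$ given $T=t$, and assume that
\[
m(t)=\E(\Psi(\bX)\mid T=t),\qquad v^2(t)=\Var(\Psi(\bX)\mid T=t)
\]
are finite. Let $g$ be any probability density on $\IR$, with quantile function $G^{\leftarrow}$. Put $\Omega_g=\{t:g(t)>0\}$, and let $w=f/g$ on $\Omega_g$ and $w=0$ elsewhere. A subscript $f$ or $g$ on $\P$, $\E$ or $\Var$ indicates the density of $T$; the conditional distribution of $\bX$ is the same in both cases.

For $j=1,\dots,n$, let $U_j$ be uniform on $I_j=((j-1)/n,j/n)$, set $T_j=G^{\leftarrow}(U_j)$ and, given $U_j$, draw $\bX_j$ from $F_{\bX\mid T}(\cdot\mid T_j)$. The pairs $(U_j,\bX_j)$ are independent. The SSIS estimator is
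\[
\hmu=\frac1n\sum_{j=1}^n\Psi(\bX_j)w(T_j),
\]
and the two quantities that describe it are
\[
\muSIS=\int_{\Omega_g}m(t)f(t)\rd t,\qquad
\sigsq=\E_g\bigl(v^2(T)w^2(T)\bigr)=\int_{\Omega_g}v^2(t)\frac{f^2(t)}{g(t)}\rd t.
\]
Variances may be infinite, and $\N(0,0)$ is the point mass at $0$.

\subsection{Limit theorem and optimal density}

The following is Proposition~2.3 of \citet{hhlt}, with a weaker moment assumption and with the case of infinite variance made explicit. All references to that paper are to its arXiv version of November 2021.

\begin{proposition}[SSIS under second moments]\label{prop:main}
\leavevmode
\begin{enumerate}
\item For all $g$ and $n$, we have $\E(\hmu)=\muSIS$ and $\Var(\hmu)\ge\sigsq/n$.

\item If
\begin{equation}\label{eq:finite}
\E_g\bigl(m^2(T)w^2(T)\bigr)<\infty\quad\text{and}\quad\sigsq<\infty,
\end{equation}
then, as $n\to\infty$,
\[
\Var(\hmu)=\sigsq/n+o(1/n),\qquad
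\sqrt n\,(\hmu-\muSIS)\xrightarrow{\ d\ }\N(0,\sigsq).
\]
If \eqref{eq:finite} fails, then $\Var(\hmu)=\infty$ for every $n$.

\item Let $\Psi\ge0$ or $\Psi\le0$ on the range of $\bX$, and put
\[
\gopt(t)=v(t)f(t)/c,\qquad c=\int_{\IR}v(t)f(t)\rd t,
\]
where $0<c<\infty$ so that this density is defined. Every $g$ that gives an unbiased estimator has $\sigsq\ge c^2$, with equality only if $g=\gopt$ almost everywhere (a.e.).

For $g=\gopt$ we have $\sigsq=c^2$, and the estimator is unbiased if and only if $\P_f(v^2(T)=0,\ m(T)\ne0)=0$. Its variance is $c^2/n+o(1/n)$ whenever it is finite, which is the case if and only if
\begin{equation}\label{eq:J}
\int_{\{v>0\}}\frac{m^2(t)}{v(t)}f(t)\rd t<\infty.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}
\leavevmode
\begin{enumerate}
\item Condition \eqref{eq:finite} costs no generality. It is equivalent to $\E_g(\Psi^2(\bX)w^2(T))<\infty$, which the original proof uses although the original statement does not list it. By part~2), no finite variance expansion is possible without it. We have also corrected two misprints. The original statement prints the unstratified variance $\sigma^2_{\mathrm{SIS}}$, whereas the end of its proof and the value $c^2$ show that $\sigsq$ is meant; and the weight is once printed as $g/f$.

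\item The original CLT assumes $\E_g(|m(T)w(T)|^{2+\delta})<\infty$ for some $\delta>0$, and needs $\sigsq<\infty$ for its limit to be defined. These conditions imply \eqref{eq:finite}. The Lyapunov argument given for it actually uses $\E_g(|\Psi(\bX)w(T)|^{2+\delta})<\infty$, which is stronger. Neither of these higher moments is needed here.

\item Parts 1) and 3) give $\Var(\hmu)\ge c^2/n$ for every unbiased proposal and every $n$. The optimality of $\gopt$ concerns the leading term of the variance, as in the original result.

\item The unstratified case \citep[Proposition~2.1]{hhlt} needs no further idea. There the summands are i.i.d.\ with mean $\muSIS$ and second moment $\E_g(q^2(T)w^2(T))$, where $q=(m^2+v^2)^{1/2}$. For $\Psi$ of constant sign, Step~4 of our proof with $q$ in place of $v$ shows that the best unbiased proposal is proportional to $qf$, with variance $((\E_f\,q(T))^2-\mu^2)/n$. This proposal is always unbiased, because $q=0$ forces $m=0$.
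\end{enumerate}
\end{remark}

\subsection{Connection to other proofs for IS and SS}

That fine stratification leaves only the expected conditional variance goes back at least to \citet[Lemma~4.1]{ghs}. \citet[Lemma~2.2]{ac} extend that lemma to vector-valued factors and general nested partitions, again by martingale convergence. \citet{efjm} obtain the same limiting variance and optimal density as above, with many draws per stratum and under further integrability conditions. \citet[Proposition~1]{cm} find the limiting variance under optimal allocation by approximating square-integrable functions by uniformly continuous ones. Step~2 of our proof is this standard device, which we need for one function only.

Separating a conditional mean from a residual is also well established. It is the model from which \citet{hhlt} start, although their CLT proof does not use it. It underlies the analysis of Latin hypercube sampling by \citet{stein} and \citet{owen}. It is also used for stratified experiments, where the residuals are treated by a conditional CLT for triangular arrays; see \citet{brs} and \citet{fsp}. \citet{hz} apply Lyapunov's theorem with one point per stratum when all coordinates are stratified. The error is then of smaller order than $n^{-1/2}$, and their results do not follow from ours.

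Replacing $\log\varphi_j$ by $\varphi_j-1$, as we do in Step~3, is the classical method of accompanying laws; see \citet{gk}. The optimization in Step~4 is the argument behind the allocation of \citet{neyman} and the optimal IS density of \citet{km}, and is essentially the one in \citet{hhlt}. We claim none of these tools as new. Our contribution is to combine the centering with the exact identity \eqref{eq:average} below, so that no general theorem on martingales or arrays is required.

\section{Infinite variance in a linear model}\label{sec:example}

Condition \eqref{eq:J} can fail in the linear model of \citet[Section~4.1]{hhlt}. Let $\bX=(T,Z)$ have independent $\N(0,1)$ components, and let $\Psi(\bX)=\I_{\{\alpha T+sZ>l\}}$, where $\alpha,s>0$ and $\alpha^2+s^2=1$. With $z=(\alpha t-l)/s$ and $\Phi$ the standard normal distribution function,
\[
m(t)=\Phi(z),\qquad v^2(t)=\Phi(z)(1-\Phi(z))>0,
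\]
so $\gopt$ gives an unbiased estimator. For $z\ge0$ we have $m(t)\ge1/2$ and $v^2(t)\le1-\Phi(z)\le\exp(-z^2/2)$, whence
\[
\frac{m^2(t)}{v(t)}f(t)\ge\frac{1}{4\sqrt{2\pi}}
\exp\Bigl(\frac{(\alpha t-l)^2}{4s^2}-\frac{t^2}{2}\Bigr).
\]
If $\alpha^2>2/3$, the right-hand side tends to infinity with $t$. The estimator based on $\gopt$ then has infinite variance for every $n$. Thus the expansion $c^2/n+o(1/n)$ would be false without the finiteness condition. (The experiments reported for this model in that paper are calibrated to the unstratified optimum, to which this example does not apply.)

A defensive mixture in the sense of \citet{hesterberg} removes the problem. In the setting of part~3), suppose that $\E_f(\Psi^2(\bX))<\infty$ and take $g=(1-\lambda)\gopt+\lambda f$ with $0<\lambda<1$. The estimator is unbiased, and \eqref{eq:finite} holds because $w\le1/\lambda$. Since $g\ge(1-\lambda)\gopt$, we have $\sigsq\le c^2/(1-\lambda)$. So $c^2$ is the infimum of $\lim_n n\Var(\hmu)$ over unbiased proposals, even when $\gopt$ itself gives a biased estimator or an infinite variance.

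\section{Concluding Remarks}\label{sec:conclusion}

Proposition~\ref{prop:main} contains two classical facts as special cases. If $g=f$ is uniform on $(0,1)$ and $v=0$, it says that every function in $L^2(0,1)$ is approximated by step functions on the grid of mesh $1/n$. If $g=f$ and $\Psi(\bX)$ is independent of $T$, it is the i.i.d.\ CLT. Any proof must therefore establish or quote both. Our proof of the asymptotic statements consists of the usual proofs of these two facts, joined by one averaging identity.

\appendix
\section*{Appendix}

Besides basic integration and conditioning, we use the following textbook facts; see \citet[Theorem~3.14]{rudin} for the first and \citet[Section~26]{billingsley} for the others.
\begin{enumerate}[label=(\alph*)]
\item The continuous functions on $[0,1]$ are dense in $L^2(0,1)$.
\item The characteristic function $\psi$ of a variable with mean $0$ and variance $\tau^2<\infty$ satisfies $|\psi(\theta)-1|\le\tau^2\theta^2/2$ for all $\theta$, and $\psi(\theta)-1=-\tau^2\theta^2/2+o(\theta^2)$ as $\theta\to0$.
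\item Pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Step 1: Averaging and centering.}
The laws of $U_1,\dots,U_n$ average to the uniform law on $(0,1)$, which $G^{\leftarrow}$ maps to the law with density $g$. Hence
\begin{equation}\label{eq:average}
\frac1n\sum_{j=1}^n\E\bigl(H(T_j,\bX_j)\bigr)=\E_g\bigl(H(T,\bX)\bigr)
\end{equation}
for every $H$ that is nonnegative or $\P_g$-integrable. Since $\E_g|\Psi(\bX)w(T)|\le\E_f|\Psi(\bX)|<\infty$, this gives $\E(\hmu)=\E_g(m(T)w(T))=\muSIS$.

Write the $j$th summand as $\Psi(\bX_j)w(T_j)=a(U_j)+e_j$, where
\[
a=(mw)\circ G^{\leftarrow},\qquad e_j=\bigl(\Psi(\bX_j)-m(T_j)\bigr)w(T_j).
\]
Given $U_1,\dots,U_n$, the $e_j$ are independent with mean $0$ and variance $v^2(T_j)w^2(T_j)$. Therefore
\[
\sqrt n\,(\hmu-\muSIS)=A_n+B_n,\qquad
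A_n=\frac1{\sqrt n}\sum_{j=1}^n\bigl(a(U_j)-\E\,a(U_j)\bigr),\qquad
B_n=\frac1{\sqrt n}\sum_{j=1}^ne_j,
\]
and conditioning on $U_1,\dots,U_n$ and using \eqref{eq:average} gives, in $[0,\infty]$,
\begin{equation}\label{eq:variance}
n\Var(\hmu)=\E(A_n^2)+\sigsq,\qquad \E(A_n^2)=\frac1n\sum_{j=1}^n\Var(a(U_j)).
\end{equation}
This proves part~1). The norm of $a$ in $L^2(0,1)$ satisfies $\|a\|^2=\E_g(m^2(T)w^2(T))$. So if \eqref{eq:finite} fails, either $\sigsq$ or some $\Var(a(U_j))$ is infinite, and then so is $\Var(\hmu)$. In Steps~2 and~3 we assume \eqref{eq:finite}.

\medskip\noindent
\emph{Step 2: $A_n$ is negligible.}
Let $h$ be continuous on $[0,1]$ and let $h_n=h(j/n)$ on $I_j$, so that $h_n\to h$ uniformly. A variance is at most the mean square about any constant, so
\[
\E(A_n^2)\le\frac1n\sum_{j=1}^n\E\bigl((a(U_j)-h(j/n))^2\bigr)
=\|a-h_n\|^2\longrightarrow\|a-h\|^2.
\]
By (a), the limit can be made arbitrarily small. Thus $\E(A_n^2)\to0$, and \eqref{eq:variance} gives the variance expansion.

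\medskip\noindent
\emph{Step 3: $B_n$ is asymptotically normal.}
Fix $\theta\in\IR$ and put $z_j=\E(\exp(\mathrm{i}\theta e_j/\sqrt n))$, so that $\E(\exp(\mathrm{i}\theta B_n))=\prod_jz_j$. By (b),
\[
|z_j-1|\le\theta^2b_j/2,\qquad\text{where}\quad
b_j=\E(e_j^2)/n=\int_{I_j}(v^2w^2)(G^{\leftarrow}(u))\rd u.
\]
The $b_j$ sum to $\sigsq$, and $\max_jb_j\to0$ because they are integrals of one integrable function over intervals of length $1/n$. Hence $\sum_j|z_j-1|^2\to0$.

Let $\varphi$ be the characteristic function of $e=(\Psi(\bX)-m(T))w(T)$ under $\P_g$; this variable has mean $0$ and variance $\sigsq$. We use in turn the bound $|\log z-(z-1)|\le|z-1|^2$ for $|z-1|\le1/2$, the identity \eqref{eq:average}, and (b):
\[
\sum_{j=1}^n\log z_j=\sum_{j=1}^n(z_j-1)+o(1)
=n\bigl(\varphi(\theta/\sqrt n)-1\bigr)+o(1)\longrightarrow-\sigsq\theta^2/2.
\]
By (c), $B_n$ converges in distribution to $\N(0,\sigsq)$. By Step~2, so does $A_n+B_n$. This proves part~2).

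\medskip\noindent
\emph{Step 4: The optimal density.}
Since $\Psi$ has constant sign,
\begin{equation}\label{eq:bias}
|\mu-\muSIS|=\E_f\bigl(|\Psi(\bX)|\I_{\{T\notin\Omega_g\}}\bigr)
=\E_f\bigl(|m(T)|\I_{\{T\notin\Omega_g\}}\bigr).
\end{equation}
If the estimator is unbiased, then $\Psi(\bX)=0$ holds $\P_f$-almost surely on $\{T\notin\Omega_g\}$, so $vf=0$ a.e.\ outside $\Omega_g$. Hence $\E_g(v(T)w(T))=c$ and
\[
\sigsq=c^2+\Var_g\bigl(v(T)w(T)\bigr)\ge c^2.
\]
Equality forces $vw=c$ a.e.\ on $\Omega_g$, that is, $g=\gopt$ a.e.

For $g=\gopt$ we have $\Omega_g=\{vf>0\}$ and $w=c/v$ on this set. So $\sigsq=c^2$, and \eqref{eq:bias} vanishes if and only if $\P_f(v^2(T)=0,\ m(T)\ne0)=0$. Finally, $\E_g(m^2(T)w^2(T))$ is $c$ times the integral in \eqref{eq:J}, so part~2) gives the claims about the variance.
\end{proof}

\end{document}
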